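# THE COMPLEXITY OF MATHER'S VARIATIONAL PROBLEM ON THE TWO-TORUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mather's problem on $\mathbb T^2$ for Tonelli Lagrangians which are polynomials in the velocity and trigonometric polynomials in the position, with rational coefficients written in binary. Consider a linear program whose constraints do not depend on the Lagrangian and whose cost depends on it affinely. If it gives the minimal action within an error $1$ for all such Lagrangians of bit size at most $s$, we prove that it has at least $2^{s^c}$ inequalities, for some $c>0$ and all large $s$. This holds for a suitable homology class, and also without homology constraint. We also prove that approximating the minimal action or the effective Hamiltonian is PSPACE-complete on $\mathbb T^2$, while on the circle it takes polynomial time. The Lagrangians we construct have exponentially large coefficients and are not quadratic in the velocity.

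**Mathematics Subject Classification.** 37J51, 49L25, 68Q17, 90C05.

**Keywords and phrases.** Mather problem, effective Hamiltonian, linear programming, extension complexity, PSPACE.

## 1. INTRODUCTION

Mather's variational principle [15] is an infinite dimensional linear program, whose dual is the cell problem of weak KAM theory [6]. Granieri [11] proposed to approximate it by finite dimensional linear programs on a grid. In this paper we ask how large such approximations must be, and whether any other algorithm can do essentially better. Both questions are considered on the two-torus, the setting of classical Aubry-Mather theory.

### 1.1. Mather's problem

A compactly supported probability measure $\mu$ on $\mathbb T^N\times\mathbb R^N$ is *closed* if $\int\langle d\varphi(x),v\rangle\,d\mu=0$ for all $\varphi\in C^1(\mathbb T^N)$. For $Q,P\in\mathbb R^N$ set

$$\beta_L(Q)=\min\Big\{\int L\,d\mu:\ \mu\text{ closed},\ \int v\,d\mu=Q\Big\},\qquad \bar H_L(P)=\max_Q\,\big(P\cdot Q-\beta_L(Q)\big).$$

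These are the minimal action and the effective Hamiltonian. In particular, $-\bar H_L(0)$ is the least action of a closed measure.

A *polynomial Lagrangian* has the form $L(x,v)=\sum_\gamma c_\gamma(x)v^\gamma$, where the $c_\gamma$ are real trigonometric polynomials with rational coefficients. Its *size* is the length of the binary list of all its coefficients up to its degree, zeros included. Thus the degrees are at most the size. We denote by $\mathcal L^N_s$ the set of polynomial Lagrangians on $\mathbb T^N$ of size at most $s$ with $L_{vv}\ge \mathrm{Id}$.

### 1.2. Linear programming approximations

**Definition 1.1.** Let $\Phi:\mathcal L_s^N\to\mathbb R$. A *linear approximation* of $\Phi$ consists of a polyhedron $K\subset\mathbb R^D$ and an affine map $L\mapsto c(L)\in\mathbb R^D$ such that

$$\Big|\min_{y\in K}\langle c(L),y\rangle-\Phi(L)\Big|\le1\qquad\forall L\in\mathcal L^N_s .$$

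Its *size* is the number of inequalities defining $K$.

Unknowns and equations are not counted, and the data need not be computable. The programs of [11] have this structure: their constraints depend only on the mesh and on $Q$, and their cost is affine in $L$. The definition also allows irregular grids, arbitrary test functions and auxiliary unknowns.

### 1.3. Description of the results

We prove two results for the class $\mathcal L^2_s$.

- For large $s$, every linear approximation of $L\mapsto-\bar H_L(0)$, or of $L\mapsto\beta_L(Q)$ for a suitable $Q$, has size at least $2^{s^c}$ (Thm. 3.1). No hypothesis from complexity theory is needed.
- Approximating $\beta_L$ or $\bar H_L$ is PSPACE-complete. In dimension one it can be done in polynomial time (Thm. 3.2).

Approximation schemes with error estimates are given in [2, 4, 10]. Their error is a power of the mesh, so their guaranteed cost is exponential in the number of digits required. Computability in ergodic optimization is studied in [9]. When a smooth function is given by a program, already its maximization is hard [13], but this says nothing about explicit polynomials in a fixed number of variables.

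The closest hardness result we know of is due to Reif and Sun [18]. They prove that time-optimal motion through polyhedral regions with flows is PSPACE-hard in dimension three. In the plane, shortest paths through weighted Euclidean regions can be approximated in time polynomial in the number of digits [16]. Our bound for linear programs uses the factorization method of Yannakakis [21], in the form developed in [3, 8, 12].

Flows in dimension three can simulate a Turing machine [17], because bundles of trajectories can pass over each other. On $\mathbb T^2$ the orbits of a Mather set do not cross, and the classical theory describes them by monotone circle maps [1]. A different mechanism is therefore needed.

We first encode a quantified formula by means of *arrays*. These are potentials which repeat one pattern on exponentially many small intervals, so they are far from polynomials of low degree. Two operations then remove them. Legendre duality moves the pattern from the position to the velocity, where one translation invariant kinetic term serves all the intervals at once. This removes two levels of fine structure, at the price of several passages through coarser arrays. An inverse step of the continued fraction algorithm lets the orbit make these passages side by side, and restores only one level. Iterating, we reach a Lagrangian of polynomial size.

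## 2. ENCODING A MINIMAX PROBLEM IN MATHER'S PROBLEM

Let $\mathcal F_n$ be the space of rational multilinear polynomials of degree at most two in $t_1,z_1,\dots,t_n,z_n\in\{\pm1\}$. Let $\|F\|$ be the sum of the absolute values of the coefficients of $F$, and set

$$\operatorname{val}(F)=\max_{t_1}\min_{z_1}\cdots\max_{t_n}\min_{z_n}F .$$

**Theorem 2.1.** *Given $n\ge2$, one can compute in time polynomial in $n$ a vector $Q_n\in\mathbb Q^2$ and an affine map $F\mapsto L_F$ from $\mathcal F_n$ to the polynomial Lagrangians on $\mathbb T^2$ with the following properties. If $\|F\|\le100^n$, then $(L_F)_{vv}\ge\mathrm{Id}$, and*

*(i) if $\operatorname{val}(F)\le-1$, then $\beta_{L_F}(Q_n)\le-3$;*

*(ii) if $\operatorname{val}(F)+3^n\min F\ge0$, then $\int L_F\,d\mu\ge0$ for every closed measure $\mu$.*

The proof is divided into four lemmas and a final construction. In this section a quantity is *polynomial* if it is bounded by $n^{O(1)}$, and *exponential* if it is bounded by $2^{n^{O(1)}}$, uniformly for $\|F\|\le100^n$. All cut-off functions are built from the step function $e^{-1/x}/(e^{-1/x}+e^{-1/(1-x)})$, which belongs to the Gevrey class of order two.

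### 2.1. Formulation of the discrete model

Let $I=[-1,1]$ and let $q\ge3$ be an integer. Set

$$\lambda=\frac1{10q},\qquad B=\lambda^{-2},\qquad\delta=\frac{\lambda^2}4,\qquad f_d(x)=\lambda^2(x+4d)\quad(d=0,\dots,q).$$

The *core* $J^\circ$ of a compact interval $J$ consists of its points at distance at least $\delta|J|$ from both ends.

For a word $w=d_1\dots d_k$ let $f_w=f_{d_1}\circ\dots\circ f_{d_k}$. We call $f_w(I)$ a *cell of depth $k$*, and $f_w^{-1}$ its *local coordinate*. These cells have length $2B^{-k}$ and mutual distance at least $2B^{-k}$, and they are ordered lexicographically. For $k\ge1$ they lie in $[-\lambda/2,\lambda/2]$. We also set

$$I^-=[-1,\lambda^2],\qquad I^+=[3\lambda^2,1].$$

Then $f_d([-\frac12,\frac12])$ lies in the core of $I^-$ for $d=0$, and in the core of $I^+$ for $d\geq1$.

A *wire* is a copy of $I$. A *layer* has an ordered list of input wires and an ordered list of output wires. It prescribes the allowed steps from input points to output points, and their costs. There are four kinds of layers.

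1. A *switch* is a finite family of branches $(J,f,\psi)$. Here $J$ is a compact interval of an input wire, $f$ is an increasing affine map of $J$ into an output wire, and $\psi$ is a polynomial of degree at most two, zero unless otherwise stated. The step $x\to f(x)$ costs $\psi(x)$. The intervals $J$ are disjoint, and their images are disjoint and *in the same order*.
2. A *spring* allows, on one wire, any step $x\to y$ at cost $g(y-x)$. On the other wires points stay fixed at no cost. Either $g(v)=av^2$, with *stiffness* $a>0$, or $g(v)=G(v/\rho)$, with $\rho>0$ and $G$ the convex function (2.5) below.
3. An *array* has one input wire and one output wire. It is given by a depth $k$, a stiffness $a$ and a *profile* $\psi$. The profile is defined on finitely many disjoint compact subintervals of $I$, and is a polynomial of degree at most two on each of them. The step $x\to y$ is allowed if $y=f_w(\eta)$ with $|w|=k$ and $\eta\in\operatorname{dom}\psi$. It costs $a(y-x)^2+\psi(\eta)$.
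4. The *closing switch* $X$ has two input wires and one output wire. It acts as the identity on the part $I^+$ of the lower wire and on the part $I^-$ of the upper wire, at no cost. It preserves only the cyclic order.

A *network* is a finite sequence of layers of the first two kinds. Networks can be placed side by side, by running them one at a time. A *circuit of depth $k$* is a cyclic sequence

$$\Sigma=W_1Z_1W_2Z_2\cdots W_rZ_rX,$$

where the $W_i$ are arrays of depth $k$ and the $Z_i$ are networks. A *path* is any finite sequence of consecutive allowed steps. One turn of the cycle is a *round*.

**Definition 2.1.** A circuit is *$C$-bounded* if every path costs at least $-C$. A *negative cycle of type $(T,p)$* is a closed path of cost at most $-1$ which makes $T$ rounds, uses the upper wire of $X$ exactly $p$ times, and is *safe* in the following sense:

- all its points lie in the cores of their wires;
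- it uses only the cores of the intervals of switches, of $X$ and of profiles;
- $|y-x|\le\rho$ in each non-quadratic spring;
- both ends of each step through $W_1$ lie in the core of the same interval $I^\pm$.

### 2.2. A circuit for the minimax problem

**Lemma 2.1.** *One can construct in polynomial time integers $q,C,T,p$, independent of $F$, and circuits $\Sigma_F$ with $q=O(n^2)$ arrays of depth $O(n^2)$, with the following properties. The polynomial $F$ enters only through the stiffness of some quadratic springs, and it does so affinely. In case (i) of Theorem 2.1, $\Sigma_F$ has a negative cycle of type $(T,p)$. In case (ii) it is $C$-bounded.*

*Proof. Step 1: a counter.* A *clock* is a word $\tau_n\dots\tau_1$ in the digits $0,1,2$. Consider the following rules for replacing a prefix, each with an index $j$:

$$\begin{array}{llll}
\text{(a)}&1^i0\to2^i1,&0\le i\le n-1,& j=n-i-1;\\
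\text{(b)}&1^n\to0^n,&&j=0;\\
\text{(c)}&1^i2d\to0^{i+1}d,&0\le i\le n-2,\ d\in\{1,2\},\quad&j=n-i-1.
\end{array}$$

A rule of index $j$ changes $\tau_{j+1}$ and keeps $\tau_j\dots\tau_1$.

Order the clocks by comparing first $\tau_1$, then $\tau_2$, and so on, with $2\prec0\prec1$. Rules (a) and (c) increase the clock. Call a clock *admissible* if $\tau_1\ne2$ and it has no factor $20$. On an admissible clock other than $1^n$, the rules raise the least significant digit which is not maximal, and complete the word in the least admissible way.

Starting from $0^n$, the rules therefore list all admissible clocks in increasing order, and then return to $0^n$. All binary clocks are admissible. Let $T\le3^n$ be the number of admissible clocks, and $p$ the number of those beginning with $0$. Both are given by a linear recursion.

The left sides of the rules, in lexicographic order, are

$$0,\ 10,\ \dots,\ 1^{n-1}0;\qquad 1^n,\ 1^{n-2}21,\ 1^{n-2}22,\ \dots,\ 21,\ 22.$$

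The corresponding right sides are

$$1,\ 21,\ \dots,\ 2^{n-1}1;\qquad 0^n,\ 0^{n-1}1,\ 0^{n-1}2,\ \dots,\ 01,\ 02. \tag{2.1}$$

Each of the two lists in (2.1) is increasing and prefix-free.

*Step 2: the arrays.* Let $k_j=n+j(n+1)$ and $k=k_n$. A *state* is a word of length $k$ of the form

$$\tau_n\dots\tau_1\,0^nb_1\,0^nb_2\cdots0^nb_n,\qquad \tau_i\in\{0,1,2\},\quad b_i\in\{0,1\}.$$

It defines $z_i=2b_i-1$, and $t_i=1$ if $\tau_i=1$, $t_i=-1$ otherwise.

Let $\Theta$ and $M$ be large integers, chosen below in this order. Let $\xi$ be a function of the $l$-th digit. The *reader* of $\xi$ is the array of depth $l-1$ and stiffness $M^2\Theta$ defined as follows. Its end point $y$ must lie in a cell of depth $l$ whose last digit $d$ is allowed at position $l$ of a state. Its potential is $2M\Theta\,\xi(d)(y-c)$, where $c$ is the centre of that cell.

For each pair $\{\xi,\xi''\}$ of distinct elements of $\{1,t_1,z_1,\dots,t_n,z_n\}$, form two *blocks* $e=(\xi,\xi')$, with $\xi'=\pm\xi''$. The constant $1$ is regarded as a function of the first digit. Choose numbers $w_e$, affine in $F$ and bounded by $\|F\|+1$, such that

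$$\sum_ew_e(\xi+\xi')^2=F+\tfrac14 .$$

The block $e$ consists of the readers of $\xi$ and $\xi'$, a spring of stiffness $M^2(\Theta+w_e)$, and the readers of $-\xi'$ and $-\xi$, in this order.

A round begins with a reader of the zero function at position $k$, to whose profile we add the constant $12\Theta\binom{2n+1}2$. Then come readers of zero at all $k$ positions, then all the blocks, and finally another reader of zero at position $k$. We let $q$ be the number of readers.

To give all arrays depth $k-1$, we precede a reader at position $l$ by $k-l$ switches $f_0$ and follow it by $k-l$ switches $f_0^{-1}$. We keep its profile and multiply its stiffness by $B^{2(k-l)}$. This does not change its steps or their costs.

Let $x_1$ be the point reached after the first reader, and $x_2,\dots,x_h$ the points reached after the following readers and springs. Call this part of the round *steady* if $\sum|x_{i+1}-x_i|\le B^{-k}$. In that case all readers see the digits of the depth $k$ cell containing $x_1$. Hence the word of this cell is a state, and $x_h$ lies in the same cell.

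Put $\Delta_i=M(x_{i+1}-x_i)$, and let $\pi_i$ be the sum of the values read up to $x_i$. The centres $c$ cancel within each block. The two blocks of a pair contribute $12$ to $\sum\pi_i^2$. Summing by parts, the cost of a steady part, without the elastic term of the first reader, is

$$\Theta\sum_i(\Delta_i-\pi_i)^2+\sum_ew_e\Delta_{i(e)}^2 . \tag{2.2}$$

Here $i(e)$ is the step through the spring of the block $e$, so that $\pi_{i(e)}=\xi+\xi'$. For $\Delta=\pi$ the value of (2.2) is $F+\frac14$. Moreover

$$\Theta(\Delta-\pi)^2+w\Delta^2\ge w\pi^2-\frac{w^2\pi^2}{\Theta+w},$$

so for a suitable exponential $\Theta\ge2\max|w_e|$ the value of (2.2) is always at least $F$.

Set $\theta_0=2\cdot300^n$. A part which is not steady costs at least $M^2\Theta B^{-2k}/(2h)-2M\Theta q$. We choose an exponential $M\ge4hB^k$ such that this is at least $\theta_0$, and such that $M^2\Theta\ge2\theta_0B^{2k}$.

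*Step 3: the last network.* A tree of switches with branches $f_d^{-1}$ removes the left side of a rule, so that each rule has its own wire. On the wire of a rule of index $j$ we put a quadratic spring. Its stiffness, expressed in the original coordinate, is $2\theta_0B^{2k_j}$. Two trees of switches with branches $f_d$ then write the right side of the rule. Rules (a) go to the lower output, and rules (b) and (c) to the upper one. By (2.1) these switches preserve the order. Together with $X$, this completes $\Sigma_F$.

Call the passage from $x_h$ to the next $x_1$ a *transition*. Its elastic cost is nonnegative. It is *regular* if the new word agrees in its first $k_j$ digits with the old word rewritten by the rule. Otherwise the spring and the elastic term of the first reader must together cover a distance of at least $2B^{-k_j}$, which costs at least $\theta_0$.

*Step 4: case (ii).* Remove from a path its incomplete first and last rounds, its unsteady parts and its irregular transitions. In each remaining piece the clock follows the rules. So the piece consists of at most $3^n$ initial rounds, some complete cycles from $0^n$ to $1^n$, and at most $3^n$ final rounds.

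In a complete cycle the clocks with given $\tau_j\dots\tau_1$ are consecutive, and the rules between them have index at least $j$. Hence $z_j$ is a function of $\tau_1,\dots,\tau_j$. Since all binary clocks occur, some round has $F\ge\operatorname{val}(F)$. The cycle therefore costs at least $\operatorname{val}(F)+(T-1)\min F$, which is nonnegative.

It follows that each piece costs at least $-\theta_0$. Two pieces are separated by a cost of at least $\theta_0$. The two incomplete rounds have an exponential lower bound, so $\Sigma_F$ is $C$-bounded with $C$ exponential.

*Step 5: case (i).* Choose functions $z_j(t_1,\dots,t_j)$ for which $F\le-1$. For each admissible clock, let $x_1$ be the centre of the cell of the resulting state, and take $\Delta=\pi$. All the $x_i$ stay within $B^{-k}/2$ of $x_1$.

Perform each transition entirely in the spring of its rule. The rewritten word and the new word agree in $k_j+n$ digits, so the cost is at most $8\theta_0B^{-2n}$. This is less than $\frac14$, because $B\ge900$. The closed path so obtained is safe. Each round costs at most $-\frac12$, and $T\ge2$. $\square$

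### 2.3. Reduction of the depth

The next lemma writes a profile as an inf-convolution, in the manner of Lasry and Lions [14].

**Lemma 2.2.** *There is an absolute integer $c_0$ with the following property. Let $\psi$ be a profile whose intervals have length at least $\lambda^6$, with $|\psi|,|\psi'|,|\psi''|\le\theta$, and let $a\ge q^{c_0}\theta$. Then there is a smooth $\phi:\mathbb R\to\mathbb R$ with $|\phi|\le2\theta$, $|\phi''|\le a/2$ and*

$$\phi(\eta)+\frac a2(\eta-y)^2\ \ge\ \begin{cases}\psi(y),&y\in\operatorname{dom}\psi,\\ \theta,&y\notin\operatorname{dom}\psi,\end{cases}\qquad\forall\eta,y\in\mathbb R. \tag{2.3}$$

*If $y$ lies in the core of an interval of $\psi$, equality holds for some $\eta$ in that interval.*

*Proof.* Let $\psi_J$ be the polynomial which gives $\psi$ on the interval $J$, and put

$$\phi_J(\eta)=\max_{y\in\mathbb R}\Big(\psi_J(y)-\frac a2(\eta-y)^2\Big)=\psi_J(\eta)+\frac{\psi_J'(\eta)^2}{2(a-\psi_J'')}.$$

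Let $\chi_J$ be a cut-off function which vanishes outside $J$ and within $\delta|J|/3$ of its ends. Let it equal $1$ at the points of $J$ at distance at least $2\delta|J|/3$ from the ends. Define

$$\phi=\theta+\sum_J\chi_J\,(\phi_J-\theta). \tag{2.4}$$

For $c_0$ large the bounds on $\phi$ and $\phi''$ hold, and $\phi\ge-\theta$.

If all $\chi_J(\eta)$ vanish, (2.3) is clear. Suppose $\chi_J(\eta)>0$. For $y\in J$, the inequality holds with $\phi(\eta)$ replaced by $\theta$ or by $\phi_J(\eta)$, hence for their convex combination. For $y\notin J$, the left side is at least $-\theta+\frac a2(\delta|J|/3)^2\ge\theta$.

Finally, if $y\in J^\circ$, the point $\eta=y-\psi'(y)/a$ has $\chi_J(\eta)=1$ and gives equality. $\square$

To this function $\phi$ we associate

$$G(v)=2av^2+\phi(2v),\qquad 2a\le G''\le6a. \tag{2.5}$$

**Lemma 2.3.** *Let $\Sigma=W_1Z_1\cdots W_rZ_rX$ have depth $k\ge3$, with $3\le r\le q$ and profile intervals of length at least $\lambda^2$. Let the integer $C$ bound the stiffnesses of the arrays and the $C^2$ norms of their profiles. Then one can construct a circuit $\Sigma'$ of depth $k-1$ with three arrays, whose data satisfy the same bounds with $C'=q^{O(k)}C$, such that:*

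1. *$\Sigma'$ contains each layer of the $Z_i$ once, and $O(q)$ further layers;*
2. *if $\Sigma$ is $C$-bounded, then $\Sigma'$ is $C'$-bounded;*
3. *if $\Sigma$ has a negative cycle of type $(T,p)$, then $\Sigma'$ has one of type $\big((r+1)T-p,\ T\big)$.*

*Proof.* Let $a_i$ be the stiffness of $W_i$. By including its last two digits in the profile, we regard $W_i$ as an array of depth $k-2$. Its new profile $\psi_i$ has domain in $[-\lambda/2,\lambda/2]$. We add the *neutral* profile $\psi_{r+1}=0$ on $[-2\lambda,2\lambda]$.

Apply Lemma 2.2 to these profiles with $\theta=B^4C$ and $a=q^{c_0}\theta$, where we may assume $c_0\geq 10$. We obtain functions $\phi_i$ and $G_i$. Put $\rho=B^{-(k-2)}$ and $A=a/(2\rho^2)$.

*Step 1: the pass.* The arrays $W_1',W_2',W_3'$ have depth $k-1$. Their profiles are $a\eta^2$, $-a\eta^2$, $a\eta^2$ on $[-\frac14,\frac14]$. Their stiffnesses, in local coordinates, are $a$, $2a$, $a$.

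Between $W_1'$ and $W_2'$ we split the wire into $r+1$ wires by the maps $f_d^{-1}$, $0\le d\le r$. On wire $d$ we put the spring $G_{d+1}(v/\rho)$, and then we join the wires again by the maps $f_d$. There is nothing between $W_2'$ and $W_3'$. We call a passage from the input of $W_1'$ to the output of $W_3'$ a *pass*.

Let $x$ be the initial point of a pass. Let $x_1$, $x_2=x_1+v$, $x_3=x_2+w$ and $y$ be the points after $W_1'$, the spring, $W_2'$ and $W_3'$. Suppose that $x_1,x_3,y$ lie in one cell of depth $k-1$, with first digit $d$, and use its local coordinate. The cost of the pass is

$$a(x_1-x)^2+ax_1^2+G_{d+1}(v)+2aw^2-ax_3^2+a(y-x_3)^2+ay^2 .$$

Expanding the squares, this equals

$$a(x_1-x)^2+a(y-x_1)^2+\frac a2(2w-y)^2+\Big[\phi_{d+1}(2v)+\frac a2(2v-y)^2\Big]. \tag{2.6}$$

Any part of any pass costs at least $-a/16-2\theta\ge-a$. Suppose that $x\in f_d(I)$. If $x_1\notin f_d(I)$, or if $x_1,x_3,y$ are not in one cell, the elastic terms cover a local distance of at least $2$. They then cost at least $4a$, and the pass costs at least $3a\ge\theta$.

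Call a pass *good* if it costs less than $\theta$. By (2.6) and (2.3), a good pass which starts in $f_d(I)$ ends in $f_d(I)$, has $y\in\operatorname{dom}\psi_{d+1}$, and costs at least

$$\frac a2(y-x)^2+\psi_{d+1}(y). \tag{2.7}$$

In the coordinate $f_d^{-1}$, this is the cost of an array of depth $k-2$, stiffness $A$ and profile $\psi_{d+1}$.

Conversely, let $y$ lie in the core of an interval of $\psi_{d+1}$, and let $|x-y|\le\lambda$. Take $x_1=(x+y)/2$, $w=y/2$ and $2v=\eta$, with $\eta$ from Lemma 2.2. This gives a pass of cost exactly (2.7). All its local coordinates are at most $5\lambda\le\frac16$ in absolute value, so it is safe.

*Step 2: the last network.* Let $D_i$ and $D_*$ be the quadratic springs of stiffness

$$(1/a_i-1/A)^{-1}\qquad\text{and}\qquad(1/a_1-2/A)^{-1}.$$

After $W_3'$, split the wire by the maps $f_d^{-1}$, $0\le d\le r$, and continue as follows.

- On wire $d\le r-2$ run $Z_{d+1}$ and then $D_{d+2}$.
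- On wire $r-1$ run $Z_r$. Restrict its lower output to $I^+$ and apply $D_*$. Restrict its upper output to $I^-$ and apply $D_1$.
- Leave wire $r$ idle.

There are now $r+2$ wires. A last switch maps the first $r$ of them to the lower output, by $f_1,\dots,f_r$. It restricts the last two to $I^-$ and $I^+$ respectively, and maps both to the upper output by $f_0$. This switch preserves the order. Together with $X$, it completes $\Sigma'$.

Let $\Pi_d$ denote a good pass in $f_d(I)$. As long as its passes are good, a path of $\Sigma'$ repeats the sequence

$$\Pi_0\,Z_1\,D_2\,\Pi_1\,Z_2\cdots D_r\,\Pi_{r-1}\,Z_r,\quad\text{followed by } D_1\text{ or by }D_*\Pi_r .$$

The restrictions after $Z_r$ reproduce the closing switch of $\Sigma$. Thus $W_i$ is replaced by the group $D_i\Pi_{i-1}$, except that $W_1$ is replaced by $D_*\Pi_r\Pi_0$ after a lower exit. In each group the reciprocals of the stiffnesses add up to $1/a_i$. We shall use the inequality

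$$\sum_j A_j\Delta_j^2\ge\Big(\sum_j A_j^{-1}\Big)^{-1}\Big(\sum_j\Delta_j\Big)^2, \tag{2.8}$$

in which equality holds when the $\Delta_j$ are proportional to $A_j^{-1}$.

*Step 3: boundedness.* Remove from a path of $\Sigma'$ its first and last passes, complete or not. Every other pass starts in some $f_d(I)$. Remove also those which are not good, say $j$ of them. At most $j+3$ pieces remain.

In each piece, replace every group by one step of the corresponding $W_i$. Do the same for a group whose beginning is missing. Discard an unfinished final group, whose cost is nonnegative. By (2.7) and (2.8), we get a path of $\Sigma$ of no greater cost. The original path therefore costs at least

$$-(j+3)C+j\theta-2a\ge-3a .$$

Hence $C'=2aB^{2k}$ has all the required properties.

*Step 4: negative cycles.* Subdivide each step through $W_i$ so that equality holds in (2.8). The displacement assigned to a pass is at most $2C/A$, which is less than $\lambda$ in local coordinates. In particular, a neutral pass ends in $[-\frac32\lambda,\frac32\lambda]$, inside the core of its profile. By Step 1, each pass can be performed safely at cost (2.7).

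The subdivision points lie between the ends of the old step. So they lie in $I^\circ$, and for $W_1$ they lie in the core of the correct interval $I^\pm$. Each pass starts in some $f_d([-\lambda,\lambda])$. The new closed path is therefore safe, and it has the same cost.

Each old round gives $r$ new rounds, and one more if it uses the lower wire of $X$. The new upper wire is used exactly before each $\Pi_0$. This gives the stated type. $\square$

We apply Lemma 2.3 repeatedly to $\Sigma_F$, until the depth is $2$. An array of depth $2$ is then a quadratic spring followed by a switch with $O(q^2)$ branches, and we rewrite it in this way.

There are $O(n^2)$ iterations. Each adds $O(q)$ layers and increases $\log C$ by $O(n^2\log q)$. The *final circuit* therefore has the following properties.

- It has polynomially many wires and a polynomial number $m$ of layers, all springs or switches. The first layer is a spring with a single wire. The last is $X$, which from now on we count as a switch.
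- Its numerical data have polynomial bit size, and its constants $C,T,p$ are exponential.
- The intervals of its switches, their images and the gaps between them have length at least $q^{-O(1)}$.
- It depends on $F$ only through the springs of stiffness $M^2(\Theta+w_e)$.

It has a negative cycle of type $(T,p)$ in case (i), and it is $C$-bounded in case (ii).

### 2.4. Construction of the Lagrangian

We first produce a Lipschitz feasible point of the discrete dual problem. Let $J'$ denote $J$ shortened by $\delta|J|/4$ at both ends.

**Lemma 2.4.** *Suppose that the final circuit is $C$-bounded. Then there are functions $u_i$ on the output wires of the layers, with $u_0=u_m$, which have exponential bounds and Lipschitz constants and satisfy the following.*

*If layer $i$ is a switch, then $u_i(f(x))\le u_{i-1}(x)+\psi(x)$ for each branch and each $x\in J'$. If it is a spring, then*

$$u_i(y)=\min_{x\in I}\big(u_{i-1}(x)+g(y-x)\big) \tag{2.9}$$

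*on its active wire, and $u_i=u_{i-1}$ on the other wires.*

*Proof.* Let $\varphi_i(y)\in[-C,0]$ be the infimum of the costs of the paths which end at $y$ after layer $i$, the empty path included. Every step $x\to y$ costs at least $\varphi_i(y)-\varphi_{i-1}(x)$. On each wire put

$$u_i(x)=\inf_{x'\in I}\big(\varphi_i(x')+K_i|x-x'|\big).$$

Take $K_0=K_m$ larger than all the numbers $4C/(\delta|J|)$, and larger than the Lipschitz constants of all springs on $[-2,2]$. For $i=m,\dots,2$ take $K_{i-1}\ge K_i$, with $K_{i-1}\ge K_i|f'|+\max|\psi'|$ for all branches of layer $i$. These numbers are exponential.

If $x\in J'$, only points $x'\in J$ matter in the infimum defining $u_{i-1}(x)$. For such points

$$u_i(f(x))\le\varphi_{i-1}(x')+\psi(x')+K_i|f'||x-x'|\le\varphi_{i-1}(x')+K_{i-1}|x-x'|+\psi(x).$$

This proves the inequality for switches. On an idle wire we get $u_i\le u_{i-1}$ in the same way. On the active wire of a spring,

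$$u_i(y)\le\varphi_{i-1}(x')+g(y-x')\le\varphi_{i-1}(x')+K_{i-1}|x-x'|+g(y-x).$$

This needs no relation between $K_{i-1}$ and $K_i$, so it also covers the first layer.

Finally, go through the layers in order, and after each spring raise $u_i$ to the value required in the statement. This preserves the inequalities of the next layer. The last layer is a switch, so $u_m$ does not change. $\square$

*Proof of Theorem 2.1.* Put $\varepsilon=1/(14mT)$. We work on $(\mathbb R/m\mathbb Z)\times(\mathbb R/\mathbb Z)$, with coordinates $(\sigma,x)$ and velocities $(v_0,v)$.

*Step 1: approximation by polynomials.* Call a smooth function *tame* if two conditions hold. Its derivatives of every order $j$ are bounded by $2^{R}R^j(j!)^2$, with $R$ polynomial. Its values can be computed to $l$ binary digits in time polynomial in $n$ and $l$.

The Fourier coefficients of a tame periodic function are bounded by $2^{R'}\exp(-\sqrt{|k|/R'})$, with $R'$ polynomial. So one can compute a rational trigonometric polynomial within $2^{-l}$ of it, in time polynomial in $n$ and $l$. The cosine substitution gives the same statement for algebraic polynomials on $[-4,4]$. Cut-off functions at scales $n^{-O(1)}$ are tame. Hence, by (2.4), so are the functions $G$ on $[-4,4]$.

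For each $G$ choose a polynomial $\Gamma$, of degree at most $d$, with $G''\le\Gamma\le G''+\varepsilon/4$ on $[-4,4]$. Chebyshev's inequality gives $|\Gamma(v)|\le7a(|v|/2)^d$ for $|v|\ge4$. Hence

$$\Gamma(v)+13a(v/3)^{4d}\ge G''(v)\qquad\forall v\in\mathbb R.$$

For a suitable polynomial $d$, the added term is at most $\varepsilon/4$ on $[-2,2]$. Integrating twice from $0$, we get a convex polynomial $\tilde G\ge G$ with $\tilde G\le G+\varepsilon$ on $[-2,2]$. We set $\tilde g(v)=\tilde G(v/\rho)$. For quadratic springs we set $\tilde g=g$.

*Step 2: drawing the circuit.* Identify the $j$-th wire of every list affinely with the $j$-th of a family of equal, ordered arcs in $(0,1)$. Their lengths and gaps are at least $n^{-O(1)}$. We rewrite all data in the coordinate $x$. Layer $i$ occupies the strip $i-1\le\sigma\le i$, which we describe as if it were $0\le\sigma\le1$.

For a switch, let $S$ be a smooth step function, equal to $0$ for $\sigma\le\frac14$ and to $1$ for $\sigma\ge\frac34$. A branch $(J,f,\psi)$ defines a *ribbon*, made of the curves

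$$x_\sigma=(1-S(\sigma))\,x+S(\sigma)f(x),\qquad x\in J.$$

For the upper branch of $X$ we use $f(x)+1$ in place of $f(x)$. Since the cyclic order is preserved, the ribbons are disjoint on the torus, with widths and gaps at least $n^{-O(1)}$. On each ribbon define

$$b(\sigma,x_\sigma)=\partial_\sigma x_\sigma,\qquad V(\sigma,x_\sigma)=S'(\sigma)\psi(x).$$

We cut these functions off in the gaps, and set them equal to zero in the strips of springs.

For a spring, the ribbons are the horizontal bands over the wires. Let $\kappa(\sigma)$ be the multiple of $e^{-E(\sigma-1/2)^2}$ with integral $1$ on $[0,1]$. The number $E$ will be polynomial, and large enough to make $\kappa$ as exponentially small as needed outside $[\frac38,\frac58]$. Let $\chi_i$ be a cut-off function equal to $1$ on the part $\frac38\le\sigma\le\frac58$ of the active ribbon. Its support lies inside the strip and avoids the other ribbons.

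We also need a wall function $\omega\ge0$. Extend the ribbons of each layer horizontally by $\frac18$ on both sides. Take a cut-off function which vanishes on the ribbons over the cores. Let it equal $1$ outside the ribbons over the intervals $J'$ (over the whole wires, for a spring). Multiply it by a cut-off in $\sigma$ which equals $1$ on the strip and is supported in the extended strip. Let $\omega$ be the sum of these functions over all layers.

Define, with sums taken over the springs,

$$L_0=\Lambda(v_0-1)^2+\Lambda\omega+V+\Lambda\Big(1-\sum_i\chi_i\Big)(v-b)^2+\sum_i\chi_i\,\kappa\,\tilde g_i(v/\kappa),$$

where $\Lambda$ is exponential. This is a convex polynomial in $(v_0,v)$, of polynomial degree and with tame coefficients. It is affine in $F$.

*Step 3: the upper bound in case (i).* We follow the negative cycle with $v_0=1$. In a switch we follow the curve $x_\sigma$, whose action is $\psi(x)$. On an idle wire we keep $x$ fixed.

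For a spring step with displacement $\Delta$, let $\gamma=\int_{3/8}^{5/8}\kappa$. We take $v=\kappa\Delta/\gamma$ on $[\frac38,\frac58]$, and $v=0$ elsewhere. For $E$ large, the action is at most

$$\gamma\,\tilde g(\Delta/\gamma)+(1-\gamma)|\tilde g(0)|\le g(\Delta)+3\varepsilon .$$

The cycle is safe, and the curve is horizontal within $\frac14$ of integer values of $\sigma$. Hence $\omega$ vanishes along it. We obtain a closed curve of period $mT$ and polynomial speed, whose mean action is at most

$$-\frac1{mT}+3\varepsilon. \tag{2.10}$$

*Step 4: the lower bound in case (ii).* Let $\Omega$ be the union of the ribbons over the intervals $J'$ and of the ribbons of the springs. Then $\omega\ge1$ outside $\Omega$. Using Lemma 2.4, we define a function $U$ on $\Omega$.

In a switch let

$$U(\sigma,x_\sigma)=(1-S)\,u_{i-1}(x)+S\,u_i(f(x)).$$

Then $U_\sigma+bU_x\le V$ almost everywhere. On an idle wire let $U=u_{i-1}$.

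On the active wire of a spring, extend $u_{i-1}$ to $\mathbb R$ so that it increases away from the wire with a large exponential slope. Use the Hopf-Lax formula

$$U(\sigma,y)=\min_{x\in\mathbb R}\Big(u_{i-1}(x)+\tau\,g\Big(\frac{y-x}\tau\Big)\Big),\qquad\tau=\int_0^\sigma\kappa .$$

At $\sigma=1$ the minimum is attained on the wire, by convexity of $g$ and the choice of the slope. So $U(1,\cdot)=u_i$ by (2.9). Almost everywhere we have $U_\sigma=-\kappa g^*(U_x)$, where $g^*$ is the Legendre transform. Hence

$$U_\sigma+U_xv\le\kappa\,\tilde g(v/\kappa)\qquad\forall v\in\mathbb R.$$

The functions $U_x$ and $g^*(U_x)$ have exponential bounds independent of $E$. So we can choose $E$ such that $|U_\sigma|\le\varepsilon$ outside $[\frac38,\frac58]$.

At integer $\sigma$ these definitions agree with the functions $u_i$. Since the ribbons are separated, $U$ has an exponential Lipschitz constant $K$ on $\Omega$. Extend it to the torus with the same constant.

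If $\Lambda\ge K^2/\varepsilon$, then $K|y|\le\Lambda y^2+\varepsilon$ for all real $y$. Apply this to $y=v_0-1$ and to $y=v-b$. Together with the inequalities above it gives, almost everywhere on $\Omega$,

$$U_\sigma v_0+U_xv\le L_0+3\varepsilon\qquad\forall(v_0,v). \tag{2.11}$$

Outside $\Omega$, the quantity $U_\sigma v_0+U_xv-(L_0-\Lambda\omega)$ has an exponential upper bound independent of $\Lambda\geq1$. So (2.11) holds there too, if $\Lambda$ is large enough.

Mollifying $U$ and integrating (2.11), we obtain

$$\int L_0\,d\mu\ge-3\varepsilon\qquad\text{for every closed }\mu. \tag{2.12}$$

*Step 5: conclusion.* Let $2d$ bound the degree of $L_0$ in the velocity, and put $Y=(1+v_0^2+v^2)^d$. Choose an exponentially small $\eta>0$ such that $2\eta Y\le\varepsilon$ at the speeds of Step 3.

In the constant part and in each linear part of the affine map $F\mapsto L_0$, replace the coefficients by rational trigonometric polynomials. Then add $\eta Y$. The Hessian of $Y$ is at least $2d(1+v_0^2+v^2)^{d-1}\mathrm{Id}$. Hence polynomially many digits of accuracy suffice for the result $\tilde L$ to satisfy

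$$L_0\le\tilde L\le L_0+2\eta Y$$

and to have velocity Hessian at least $\eta\,\mathrm{Id}$.

By (2.10) and (2.12), the Lagrangian $6mT(\tilde L+3\varepsilon)$ has mean action at most $-3$ on the curve of Step 3 in case (i). In case (ii) it has nonnegative action on all closed measures. Substitute $\sigma=mx_1$, $x=x_2$, and multiply by an integer larger than $1/\eta$. This gives $L_F$, with $Q_n=\big(1/m,\ p/(mT)\big)$. $\square$

## 3. LINEAR PROGRAMMING AND COMPUTATIONAL COMPLEXITY

### 3.1. The size of linear approximations

**Theorem 3.1.** *There is $c>0$ such that for every large $s$ there is $Q\in\mathbb Q^2$ for which every linear approximation of $L\mapsto\beta_L(Q)$ on $\mathcal L_s^2$ has size at least $2^{s^c}$. The same bound holds for $L\mapsto-\bar H_L(0)$.*

We use the following fact, proved by Kaibel and Weltge [12]. If a product set in $\{0,1\}^n\times\{0,1\}^n$ contains no pair with $a\cdot b=1$, then it contains at most $2^n$ of the $3^n$ pairs with $a\cdot b=0$.

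*Proof.* Write $\zeta_i=(1+z_i)/2\in\{0,1\}$. We use only polynomials $F(\zeta)$ with integer coefficients and $\|F\|\le100^n$. For some $n\ge s^{c'}$, with $c'>0$ absolute, all the corresponding $L_F$ belong to $\mathcal L^2_s$. Take $Q=Q_n$.

Let $(K,c)$ be a linear approximation of either quantity, of size $R-1$. By Theorem 2.1, the function

$$\ell_y(F)=\langle c(L_F),y\rangle+1$$

is nonnegative for all $y\in K$ if $F\ge0$. If $\min F\le-1$, it is negative for some $y\in K$.

Put $\Lambda=4^n$ and $G_a(\zeta)=(1-a\cdot\zeta)^2$ for $a\in\{0,1\}^n$. Fix $b\in\{0,1\}^n$, and let $D(\zeta)$ be the Hamming distance to $b$. Choose $y_b\in K$ with $\ell_{y_b}(\Lambda n^2D-1)<0$.

Since $\ell_{y_b}(\Lambda n^2D)\ge0$, the linear part of $\ell_{y_b}$ is positive on the constant $1$. Dividing by this value, we get an affine function $\ell^b$, with linear part $\ell'$, such that

$$\ell'(1)=1,\qquad0\le\ell^b(\Lambda n^2D)<1 .$$

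Let $G$ be either $n^2D$ or $G_a-G_a(b)$. In both cases $|G|\le n^2D$. So the polynomials $\Lambda n^2D\pm\Lambda G$ are nonnegative, and therefore $|\ell'(\Lambda G)|\le1$. The first choice gives $|\ell^b(0)|\le2$. The second then gives

$$\big|M_{ab}-(1-a\cdot b)^2\big|\le3\cdot4^{-n},\qquad\text{where } M_{ab}=\ell^b(\Lambda G_a)/\Lambda. \tag{3.1}$$

For each $a$, the affine function $y\mapsto\ell_y(\Lambda G_a)$ is nonnegative on $K$. By linear programming duality, it coincides on $K$ with a nonnegative combination of the constant $1$ and of the slacks of the inequalities. Hence

$$M_{ab}=\sum_{i=1}^Rf_i(a)g_i(b),\qquad f_i,g_i\ge0.$$

Since $M_{ab}\le n^2$, we may normalize so that $\max f_i=\max g_i\le n$.

Let $\tau=1/(2nR)$. If $a\cdot b=0$, then $M_{ab}\ge\frac12$. So $(a,b)$ lies in one of the $R$ product sets $\{f_i\ge\tau\}\times\{g_i\ge\tau\}$.

Suppose that $R<(3/2)^n$. For large $n$ we then have $\tau^2>3\cdot4^{-n}$. By (3.1), none of the product sets contains a pair with $a\cdot b=1$. The result of [12] gives $3^n\le R\,2^n$, a contradiction. Thus $R\ge(3/2)^n$, and the theorem follows. $\square$

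### 3.2. The complexity of the primal and dual problems

Consider the following task in a fixed dimension $N$. The input consists of a polynomial Lagrangian with $L_{vv}\ge\mathrm{Id}$, a rational vector $Q$ or $P$, and an integer $l\ge0$ written in unary. The output is a rational number within $2^{-l}$ of $\beta_L(Q)$, respectively of $\bar H_L(P)$.

**Theorem 3.2.** *For $N=1$ both quantities can be computed in polynomial time. For $N=2$, and for every larger fixed $N$, both can be computed in polynomial space, and computing either of them is PSPACE-hard, already for $l=0$.*

*Proof. Hardness.* Deciding a formula $\forall t_1\exists z_1\cdots\forall t_n\exists z_n\,\Psi$, where $\Psi$ is a conjunction of clauses with three literals, is PSPACE-complete [20]. Let $-1$ stand for false.

We use the standard reduction to not-all-equal constraints. A clause $\xi_1\vee\xi_2\vee\xi_3$ holds if and only if, for some value of a new variable $z$, neither $(\xi_1,\xi_2,z)$ nor $(-z,\xi_3,-1)$ has three equal entries. Quantify the new variables last. Add dummy variables so that the quantifiers alternate and there are at most $n$ triples.

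The number of triples $(\xi,\xi',\xi'')$ with equal entries is

$$\nu=\tfrac14\sum(1+\xi\xi'+\xi'\xi''+\xi\xi'').$$

Let $F=3^{n+1}\nu-1$, so that $\|F\|\le100^n$. If the formula is true, case (i) of Theorem 2.1 holds, and $-\bar H_{L_F}(0)\le\beta_{L_F}(Q_n)\le-3$. If it is false, case (ii) holds, and both numbers are nonnegative. For $N>2$, add $\sum_{i>2}v_i^2$ to $L_F$.

*Polynomial space.* From now on, "exponential" refers to the length of the input. Replacing $L$ by $L-P\cdot v$, we first compute $\bar H(0)$.

A closed measure of least action is invariant under the Euler-Lagrange flow [7], and it is supported on the energy level $\bar H(0)$ [5]. The energy is at least $|v|^2/2-L(x,0)$, and $\bar H(0)\le-\min L$. So the orbits in its support have exponentially bounded velocity and acceleration.

Fix a time $S$. By invariance, one of these orbits has action at most $-S\bar H(0)$ on $[0,S]$. Interpolate it with time step $\tau$, and round the vertices to a grid of mesh $\tau^2$. This changes its mean action by at most $\tau$ times an exponential factor. Conversely, any curve on $[0,S]$ can be closed in unit time, and then defines a closed measure. So its action is at least $-S\bar H(0)$ minus an exponential constant.

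For suitable exponential $S$ and $1/\tau$, the least mean action of such grid polygons therefore approximates $-\bar H(0)$. This is a shortest walk problem with exponentially many vertices and steps, and with edge costs which can be approximated in polynomial time. Recursion on the midpoint of the walk solves it in polynomial space, as in [19].

Finally, $\beta(Q)=\max_P(P\cdot Q-\bar H(P))$. Both functions are convex and exponentially bounded on balls of exponential radius. So the maximum is attained in such a ball, where $\bar H$ has an exponential Lipschitz constant. It suffices to scan a fine grid of values of $P$.

*Dimension one.* Let $E_0=-\min_xL(x,0)$. This is an algebraic number which can be approximated in polynomial time, and $\beta(0)=-E_0$. By symmetry it remains to treat $Q>0$.

For $E>E_0$, let $v(x,E)$ be the positive solution of $vL_v-L=E$. The classical solution of the one-dimensional cell problem gives

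$$\beta(Q)=\sup_{E>E_0}\big(Q\,P(E)-E\big),\qquad P(E)=\int_0^1L_v(x,v(x,E))\,dx .$$

The function $P$ is concave. Only an exponential range of $E$ matters. Since $\partial_v(vL_v-L)\ge v$, the function $P$ is $\frac12$-Hölder on this range, with an exponential constant. By ternary search, it is enough to evaluate $P(E)$ for rational $E$.

On each half of the circle use the rational parametrization by $u\in[-1,1]$. Then $v$ is a root of a polynomial in $(u,v)$ of polynomial degree and bit size. The singularities of the integrand lie among $\pm i$ and the zeros of the leading coefficient and of the discriminant of the square-free part of this polynomial. These points can be located in polynomial time.

Remove exponentially small intervals around their real parts. This changes the integral negligibly. The rest is a union of polynomially many intervals, each at a distance from the singularities at least equal to its length. On the concentric disc whose radius is that length, the integrand is holomorphic, and it is exponentially bounded by Cauchy's bound for roots. Interpolation at polynomially many Chebyshev nodes gives the integral to the required accuracy.

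One more ternary search, over $Q$, gives $\bar H(P)$. $\square$

The construction uses the non-quadratic springs (2.5) in an essential way, and their stiffnesses range over exponentially separated scales. It does not settle the case of mechanical Lagrangians or Riemannian metrics on $\mathbb T^2$. Nor does it settle the case of Lagrangians with $L_{vv}\ge\mathrm{Id}$ and polynomially bounded analytic norm. It would be interesting to know whether these admit a polynomial time algorithm.
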